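\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Connected Equitable Cake Division with Signed Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study equitable divisions of a cake into connected pieces when some parts of the cake may have negative value. Bhaskar, Sricharan, and Vaish proved existence under their \emph{some agent nonnegative} condition. They asked whether some ordering of the agents always works if everyone values the entire cake nonnegatively. We first weaken their condition: for continuous valuations and a fixed ordering, it suffices that no proper coalition can share the cake equitably at a negative value. Without externalities, consecutive identical agents can be treated as one group, so the result also contains the equipartition theorem of Avvakumov and Karasev. We then answer their question. For additive valuations with a common positive total, a connected equitable division in some ordering is guaranteed \emph{if and only if there are at most three agents}. For $n$ such agents, it exists whenever at least $\lfloor n/2\rfloor$ of them have nonnegative valuations. If the positive totals may differ, existence fails already for three agents.
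\end{abstract}

\section{Introduction}

In cake-cutting, a heterogeneous resource, modeled as an interval, is shared among $n$ agents who value its parts differently. A division is \emph{equitable} if all agents obtain the same value from their own pieces~\cite{DS61}, and \emph{connected} if every piece is an interval. When values are nonnegative, the two requirements are compatible for every left-to-right ordering of the agents~\cite{CDP13,AD15,Che17,SS18}.

Many resources, however, have undesirable parts. A stretch of land may include a swamp, and a schedule may include night shifts. Bhaskar, Sricharan, and Vaish~\cite{BSV} extended the existence theorem to \emph{some agent nonnegative} (SANN) instances. In these, every division in the given ordering leaves some agent with a nonempty piece of nonnegative value. They also exhibited an additive instance that is not SANN in any ordering, but nevertheless has a connected equitable division. This led them to ask whether \emph{every} instance in which the agents value the entire cake nonnegatively has such a division in some ordering. They proved this for two agents, and left it open for three or more, even for additive valuations.

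\paragraph{Our Contributions.} We strengthen their theorem and settle their question. Call an additive instance \emph{normalized} if all agents have the same positive value for the entire cake.
\begin{itemize}
\item In Section~\ref{sec:existence}, we fix the ordering and consider continuous valuations that vanish on empty pieces, with externalities allowed. We show that a connected equitable division exists unless some proper coalition can share the cake equitably at a negative value (Theorem~\ref{thm:coalition}). This hypothesis is strictly weaker than SANN, and no coalition can be omitted from it. Without externalities, consecutive identical agents can be kept together. The theorem thus contains both the result of~\cite{BSV} and that of Avvakumov and Karasev~\cite{AK23} for identical agents.
\item In Section~\ref{sec:additive}, we let the ordering vary. A normalized additive instance has a connected equitable division if at least $\lfloor n/2\rfloor$ agents have nonnegative valuations (Theorem~\ref{thm:half}). It also has one if $n=3$, with no assumption on signs (Theorem~\ref{thm:three}).
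\item The bound of three agents is exact. For every $n\ge4$, some normalized additive instance has no connected equitable division in any ordering (Theorem~\ref{thm:four}). With unequal positive totals, the same is true for every $n\ge3$ (Example~\ref{eg:unequal}).
\end{itemize}
Table~\ref{tab:summary} collects the results for additive valuations.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Additive valuations & $n=2$ & $n=3$ & each $n\ge4$\\ \hline
Positive totals & yes~\cite{BSV} & no (Ex.~\ref{eg:unequal}) & no (Ex.~\ref{eg:unequal})\\
Normalized & yes~\cite{BSV} & yes (Thm.~\ref{thm:three}) & no (Thm.~\ref{thm:four})\\
Normalized, $\lfloor n/2\rfloor$ agents nonnegative & yes~\cite{BSV} & yes (Thm.~\ref{thm:half}) & yes (Thm.~\ref{thm:half})\\ \hline
\end{tabular}
\caption{Is a connected equitable division guaranteed in some ordering of the agents?}
\label{tab:summary}
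\end{table}

\subsection*{Related Work}

For nonnegative valuations, existence has been proved using inverses of distribution functions~\cite{CDP13}, compactness~\cite{AD15}, and the Borsuk--Ulam theorem~\cite{Che17,SS18}. The proof for SANN instances in~\cite{BSV} uses Sperner's lemma. Barman and Verma~\cite{BV25} later reproved the nonnegative case by Brouwer's theorem, which is also our tool in Section~\ref{sec:existence}. Their work and subsequent papers~\cite{BLV25,HHSY25} study approximate equitability for indivisible items with nonmonotone valuations.

Avvakumov and Karasev~\cite{AK23} proved existence for any number of agents who share one continuous valuation of intervals, with no restriction on its sign. Their theorem is incomparable with that of~\cite{BSV}. Its key lemma, adapted from~\cite{AAK18}, encodes the equipartitions of an interval by a continuous function. We use this lemma as a black box to handle groups of identical agents.

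Connected \emph{envy-free} divisions with signed valuations exist for three agents~\cite{SH18}, for a prime number of agents or four~\cite{MZ19}, and for any prime power~\cite{AK21}. For three agents we use the configuration space of~\cite{AK23}, which follows an idea of Panina and \v{Z}ivaljevi\'c~\cite{PZ21}, together with a case of Dold's theorem~\cite{Dol83}. Such tools require a symmetry, and equitability among different agents has none. The new step is to apply them to the \emph{direction} in which a division fails to be equitable, and then to use additivity.

\section{Preliminaries}

We write $\Delta^{n-1}=\{x\in\R^n : x\ge0,\ \sum_i x_i=1\}$ and $\omega=e^{2\pi\mathrm i/3}$. Real numbers $a_0,a_1,a_2$ are all equal exactly when $a_0+\omega a_1+\omega^2a_2=0$.

\subsection{Cake-Cutting}

\paragraph{Model.} We follow the terminology of~\cite{BSV}. The cake is $[0,1]$, and the agents are $N=\{1,\dots,n\}$. A \emph{cut-set} is a point $x\in\Delta^{n-1}$. It gives agent $i$ the piece $[t_{i-1},t_i]$, where $t_0=0$ and $t_i=x_1+\dots+x_i$. A piece of length zero is \emph{empty}.

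\paragraph{Valuations.} A \emph{global} valuation is a continuous function $v_i:\Delta^{n-1}\to\R$ with $v_i(x)=0$ whenever $x_i=0$. It is \emph{local} if it is a continuous function of the two endpoints of the agent's own piece. A local valuation is defined on all intervals and vanishes on the empty ones. It is \emph{additive} if $v_i([a,b])=F_i(b)-F_i(a)$, where the \emph{cdf} $F_i$ is the integral from $0$ of an integrable density, which may take both signs. A valuation is \emph{nonnegative} if it takes no negative value.

\paragraph{Equitability.} A cut-set $x$ is \emph{equitable} if $v_1(x)=\dots=v_n(x)$. For local valuations, a \emph{connected equitable division} is an equitable cut-set for some ordering of the agents.

\paragraph{SANN instances.} An instance is SANN if for every cut-set $x$ some agent $i$ has $x_i>0$ and $v_i(x)\ge0$. It is SANP (\emph{some agent nonpositive}) if negating all valuations makes it SANN.

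\paragraph{Groups and coalitions.} A \emph{grouping} partitions $N$ into groups of consecutive agents. It is \emph{admissible} if either every group is a singleton, or the valuations are local and the members of each group have the same valuation. A \emph{coalition} is a union of groups other than $\emptyset$ and $N$. A coalition $S$ \emph{settles at} $c$ if there is a cut-set $x$ with
\[
x_i=0\ \text{ for all } i\notin S,\qquad v_i(x)=c\ \text{ for all } i\in S.
\]

\subsection{Topological Tools}

We use two standard facts. Brouwer's theorem says that a continuous self-map of a nonempty compact convex subset of $\R^d$ has a fixed point. The lifting criterion~\cite[Proposition~1.33]{Hat02} implies that a nowhere-zero continuous function $u:Q\to\mathbb C$ on a simply connected cell complex can be written as $|u|e^{\mathrm i\theta}$ with $\theta:Q\to\R$ continuous.

The next statement is \cite[Lemma~2.3]{AK23}, applied once for each prime factor of $k$ starting from the function $y-v(I)$, as in Section~2 of that paper.

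\begin{prop}[\cite{AK23}]\label{prop:AK}
Let $v$ be a local valuation with $|v|<1$, and let $k\ge1$. There is a continuous real function $\psi(I,y)$, defined for intervals $I\subseteq[0,1]$ and $y\in[-1,1]$, such that:
\begin{enumerate}
\item $\psi(I,-1)<0<\psi(I,1)$;
\item $\psi(I,y)=y$ if $I$ is empty;
\item if $\psi(I,y)=0$, then $I$ can be cut into $k$ possibly empty intervals, each of value $y$.
\end{enumerate}
\end{prop}

\section{Existence for a Fixed Ordering}
\label{sec:existence}

The SANN condition excludes every cut-set in which all nonempty pieces have negative values. We show that one only needs to exclude those in which the negative values are \emph{equal}. We begin with a fixed-point lemma, proved by the standard projection method for variational inequalities~\cite{HS66}.

\begin{lemma}\label{lem:fixed}
Let $\psi_1,\dots,\psi_g:\Delta^{g-1}\times[-1,1]\to\R$ be continuous, with $\psi_j(z,-1)<0<\psi_j(z,1)$ for all $j$ and $z$. Then there is a point $(z,y)$ at which $\psi_j\le0$ for all $j$, with equality whenever $z_j>0$.
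\end{lemma}

\begin{proof}
Let $\psi=(\psi_1,\dots,\psi_g)$ and $\mu=\max_j\psi_j$. Let $\Pi$ and $\Pi'$ be the nearest-point projections onto $\Delta^{g-1}$ and $[-1,1]$. By Brouwer's theorem, the map
\[
(z,y)\mapsto\bigl(\Pi(z+\psi(z,y)),\ \Pi'(y-\mu(z,y))\bigr)
\]
has a fixed point $(z,y)$. The sign conditions exclude $y=\pm1$, so $\mu(z,y)=0$. Since $z=\Pi(z+\psi)$, we have $\langle\psi,w-z\rangle\le0$ for all $w\in\Delta^{g-1}$. Taking for $w$ a vertex $j$ with $\psi_j=0$ gives $\sum_jz_j\psi_j\ge0$. No term of this sum is positive, so all terms vanish.
\end{proof}

\begin{theorem}\label{thm:coalition}
Consider an instance with global valuations and an admissible grouping. If no coalition settles at a negative value, or if no coalition settles at a positive value, then there is an equitable cut-set.
\end{theorem}

\begin{proof}
By negating the valuations if necessary, assume that no coalition settles at a negative value. Scale all valuations by a common factor so that $|v_i|<1$. Let the groups be $G_1,\dots,G_g$ from left to right. A point $z\in\Delta^{g-1}$ cuts the cake into consecutive intervals $J_1(z),\dots,J_g(z)$ of lengths $z_1,\dots,z_g$.

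If all groups are singletons, put $\psi_j(z,y)=y-v_j(z)$. Otherwise, apply Proposition~\ref{prop:AK} to the valuation of $G_j$ with $k=|G_j|$, and let $\psi_j(z,y)$ be the resulting function evaluated at $(J_j(z),y)$. In both cases Lemma~\ref{lem:fixed} applies, and $\psi_j(z,y)=y$ whenever $z_j=0$.

Let $(z,y)$ be the point given by the lemma, and let $S$ be the union of the groups with $z_j>0$. For each such group $\psi_j(z,y)=0$, so $J_j(z)$ can be shared among its members with value $y$ for each. This yields a cut-set $x$ with $v_i(x)=y$ on $S$ and $x_i=0$ outside $S$. If $S=N$, then $x$ is equitable.

Otherwise, $S$ is a coalition that settles at $y$, so $y\ge0$. A group $G_j$ outside $S$ gives $y=\psi_j(z,y)\le0$. Hence $y=0$, and every agent has value $0$ at $x$.
\end{proof}

The two earlier theorems correspond to the two extreme groupings. If the groups are singletons, a coalition that settles at a negative value violates SANN. If there is just one group, there are no coalitions.

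\begin{corollary}[\cite{BSV,AK23}]\label{cor:known}
Every SANN or SANP instance has an equitable cut-set, and so does every instance with identical local valuations.
\end{corollary}

The next two examples, both with singleton groups, show that the hypothesis is strictly weaker than SANN and that every coalition in it is needed.

\begin{example}[Beyond SANN]
Let agents $1$ and $2$ have cdfs $F_1(t)=t+2\sin2\pi t$ and $F_2(t)=t-2\sin2\pi t$. Let any further agents have arbitrary nonnegative local valuations. Give the whole cake to agents $1$ and $2$, cutting at $3/4$ if agent $1$ comes first and at $1/4$ otherwise. Their values are $-5/4$ and $-7/4$, so no ordering is SANN. No ordering is SANP either, since $F_1(1)=1$.

However, Theorem~\ref{thm:coalition} applies in every ordering. A coalition containing one of the further agents cannot settle at a negative value. The coalitions $\{1\}$ and $\{2\}$ settle only at $1$. Agents $1$ and $2$ together must cut where $F_1(t)+F_2(t)=1$, that is, at $t=1/2$, and then each obtains $1/2$.
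\end{example}

\begin{example}[Every coalition matters]
Fix a coalition $S$ of size $s$, and choose $\theta$ with $(s-1)\theta<1<s\theta$. Let $v_i(x)=x_i(x_i-\theta)$ for $i\in S$, and $v_i(x)=x_i$ for $i\notin S$. A coalition that settles at a negative value lies in $S$ and uses pieces shorter than $\theta$, so it equals $S$. Yet no cut-set is equitable. The common value cannot be negative, since $S\ne N$. A positive value requires $s$ pieces longer than $\theta$. The value zero requires $1\in\{0,\theta,\dots,s\theta\}$.
\end{example}

\section{Additive Valuations with a Free Ordering}
\label{sec:additive}

From now on, we may choose the ordering. This freedom is necessary in Theorems~\ref{thm:half} and~\ref{thm:three}: there is a normalized three-agent instance, with one nonnegative agent, that has no equitable cut-set in a prescribed ordering~\cite[Section~2.2]{BSV}.

\subsection{Instances in Which Half of the Agents Are Nonnegative}

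Scale the common total to $1$. We first order the nonnegative agents so that they keep the common value small. We then modify the other valuations to obtain a SANN instance, in such a way that small values are unaffected. Both orderings come from variants of the moving-knife procedure~\cite{DS61}.

\begin{lemma}\label{lem:small}
Any $k\ge1$ agents with nonnegative additive valuations of total $1$ can be ordered so that, whenever they receive consecutive intervals in this order, one of them has value at most $1/k$.
\end{lemma}

\begin{proof}
Let $\rho_0=0$. For $j=1,\dots,k$, let $\rho_j$ be the largest $t$ at which some agent not yet selected has cdf at most $j/k$. Select such an agent and call her $j$. Then $\rho_k=1$ and $F_j(\rho_j)\le j/k$. Also $F_j(\rho_{j-1})\ge(j-1)/k$. This is trivial for $j=1$. For $j>1$, it follows by continuity from the maximality of $\rho_{j-1}<1$.

Given intervals $[s_{j-1},s_j]$ for $j=1,\dots,k$, take the least $j\ge1$ with $s_j\le\rho_j$. Then $s_{j-1}\ge\rho_{j-1}$. Since $F_j$ is nondecreasing, agent $j$ has value at most $F_j(\rho_j)-F_j(\rho_{j-1})\le1/k$.
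\end{proof}

\begin{theorem}\label{thm:half}
A normalized additive instance with $n$ agents has a connected equitable division if at least $\lfloor n/2\rfloor$ of the agents have nonnegative valuations.
\end{theorem}

\begin{proof}
Assume $n\ge2$, and let $P$ be a set of $k=\lfloor n/2\rfloor$ nonnegative agents. There are $m+1$ other agents, where $0\le m\le k$.

Let $\tau_0=0$. For $i=1,\dots,m$, let $\tau_i$ be the least $t$ at which some agent outside $P$, not yet selected, has cdf at least $i/k$. Such a $t$ exists because $i/k\le1$. Select such an agent and call her $i$. Call the one remaining agent outside $P$ agent $n$. Place $P$ in positions $m+1,\dots,n-1$, ordered as in Lemma~\ref{lem:small}. By construction, for $1\le i\le m$,
\[
\tau_{i-1}<\tau_i,\qquad F_i(\tau_i)=\frac ik,\qquad F_i\le\frac{i-1}k\ \text{ on }[0,\tau_{i-1}].
\]
Moreover, $F_n<m/k\le1$ on $[0,\tau_m)$.

For each $i\le m$, change the density of agent $i$ to $1$ on $(\tau_i,1]$, and call the new valuation $\tilde v_i$. Then
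\begin{equation}\label{eq:over}
\tilde v_i([p,q])\ge\frac1k+(q-\tau_i)\qquad\text{whenever }p\le\tau_{i-1}\text{ and }q\ge\tau_i.
\end{equation}

We claim that the modified instance is SANN. Consider any cut-set. If $t_i\ge\tau_i$ for some $1\le i\le m$, then the least such $i$ has positive value by~\eqref{eq:over}. If some agent in $P$ has a nonempty piece, its value is nonnegative. In the remaining case, agent $n$ receives $[t_m,1]$, where $m=0$ or $t_m<\tau_m$. Her value $1-F_n(t_m)$ is then positive. This proves the claim.

By Corollary~\ref{cor:known}, the modified instance has an equitable cut-set. By Lemma~\ref{lem:small}, its common value is at most $1/k$. If $t_i>\tau_i$ for some $i\le m$, then the least such $i$ would have value greater than $1/k$ by~\eqref{eq:over}. Hence $t_i\le\tau_i$ for all $i\le m$. The modification therefore changes no agent's value for her piece, and the cut-set is equitable in the original instance.
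\end{proof}

\subsection{Three-Agent Instances}

Our argument for three agents applies to a larger class. Call three local valuations \emph{balanced} if, for every partition of the cake into three possibly empty intervals $I_1,I_2,I_3$, the sum $v_i(I_1)+v_i(I_2)+v_i(I_3)$ does not depend on $i$. Normalized additive valuations are balanced.

\paragraph{The space of divisions.} For each of the six orderings $\pi$, take a copy of $\Delta^2$. The point $(\pi,x)$ gives agent $i$ an interval of length $x_i$, with the intervals arranged in the order $\pi$. Identify $(\pi,x)$ with $(\pi',x)$ when $\pi$ and $\pi'$ order the agents with $x_i>0$ in the same way. The result is the cell complex $Q$ of~\cite[Section~3]{AK23}. It has vertices $1,2,3$ and an edge $[ij]$ from $i$ to $j$ for each ordered pair of distinct agents. For each ordering $ijk$, it has a triangle with sides $[ij]$, $[jk]$, and $[ik]$.

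We write a point of $Q$ as $A=(A_1,A_2,A_3)$, where $A_j$ is the piece of agent $j$, with indices modulo $3$. The functions $A\mapsto v_i(A_j)$ are well defined and continuous on $Q$, because an empty piece has value zero wherever it lies. The \emph{rotation} $\sigma(A)=(A_2,A_3,A_1)$ is a homeomorphism of $Q$ of order three.

The following lemma is standard (its second part is a case of Dold's theorem~\cite{Dol83}). We include the short proof.

\begin{lemma}\label{lem:dold}
The complex $Q$ is simply connected. For every continuous $\theta:Q\to\R$, there is an $A\in Q$ with $\theta(A)=\theta(\sigma A)=\theta(\sigma^2A)$.
\end{lemma}

\begin{proof}
The edges $[12]$ and $[23]$ form a spanning tree. So the fundamental group is generated by the edges, subject to $[12]=[23]=1$ and $[ik]=[ij][jk]$. The triangles $123$, $213$, $132$, and $321$ show in turn that $[13]$, $[21]$, $[32]$, and $[31]$ are trivial.

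Next let $h(A)=\theta(A)+\omega\,\theta(\sigma A)+\omega^2\theta(\sigma^2A)$. We must find a zero of $h$. If there is none, write $h=|h|e^{2\pi\mathrm i\phi}$ with $\phi$ continuous. Since $h(\sigma A)=\omega^{-1}h(A)$, the continuous function $\phi(\sigma A)-\phi(A)$ takes values in $-\frac13+\mathbb Z$. It is therefore a nonzero constant. But its values at $A$, $\sigma A$, and $\sigma^2A$ sum to zero, a contradiction.
\end{proof}

\begin{theorem}\label{thm:three}
Three agents with balanced local valuations have a connected equitable division. In particular, every normalized additive instance with three agents has one.
\end{theorem}

\begin{proof}
Define $u:Q\to\mathbb C$ by $u(A)=\sum_{j=1}^3\omega^jv_j(A_j)$. A division $A$ is equitable exactly when $u(A)=0$. Over the three rotations of $A$, each agent receives each piece once. Since the valuations are balanced,
\begin{equation}\label{eq:sum}
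u(A)+u(\sigma A)+u(\sigma^2A)=\sum_{j=1}^3\omega^j\bigl(v_j(A_1)+v_j(A_2)+v_j(A_3)\bigr)=0.
\end{equation}
Suppose that $u$ has no zero. As $Q$ is simply connected, $u=|u|e^{\mathrm i\theta}$ for a continuous $\theta:Q\to\R$. By Lemma~\ref{lem:dold}, there is an $A$ with $\theta(A)=\theta(\sigma A)=\theta(\sigma^2A)$. The three terms on the left of~\eqref{eq:sum} are then nonzero and point in the same direction. They cannot sum to zero.
\end{proof}

\subsection{Instances with No Connected Equitable Division}

For convenience, we now stretch the cake to $[0,3]$ or $[0,5]$. All densities are constant on the unit intervals, and we list their values from left to right. We first show that Theorems~\ref{thm:half} and~\ref{thm:three} both need normalization.

\begin{example}[Unequal totals]\label{eg:unequal}
Let $n\ge3$, and let the cake be $[0,3]$. Agent $1$ has density $(2,-3,2)$, agent $2$ has density $(-1,4,-1)$, and every other agent has constant density $24(n-2)$. All totals are positive, and $F_1(t)+F_2(t)=t$.

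Suppose that a connected division in some ordering has common value $c$. Then $c\ge0$, and the pieces of agents $3,\dots,n$ have total length $d=c/24$. All densities are symmetric, so we may assume that agent $1$ is to the left of agent $2$. Let $t$ be the right endpoint of agent $1$'s piece. The pieces of agents $1$ and $2$ differ from $[0,t]$ and $[t,3]$ by sets of length at most $d$. Thus
\[
|F_1(t)-c|\le3d\qquad\text{and}\qquad|2-F_2(t)-c|\le4d,
\]
which gives $|t-2|\le7d$. Since $F_1(2)=-1$, we obtain $c\le F_1(t)+3d\le-1+24d=c-1$, a contradiction.
\end{example}

\paragraph{A normalized instance.} Let $n\ge4$, and let the cake be $[0,5]$. For a parameter $K\ge5$, put $D=K^2+3K+10$, so that $D\le2K^2$. Each of the agents $3,\dots,n$ has type $L$ or type $R$, and both types occur. The densities are as follows.
\[
\begin{array}{l|ccccc}
 &[0,1]&[1,2]&[2,3]&[3,4]&[4,5]\\ \hline
\text{agent }1&1&7&-6&7&1\\
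\text{agent }2&6&-7&12&-7&6\\
\text{type }L&-K&D&-K&-K&-K^2\\
\text{type }R&-K^2&-K&-K&D&-K
\end{array}
\]
Every agent has total value $10$. The reflection $t\mapsto5-t$ preserves agents $1$ and $2$ and exchanges the two types. The cdfs of agents $1$ and $2$ interpolate the following values linearly.
\[
\begin{array}{l|cccccc}
t&0&1&2&3&4&5\\ \hline
F_1&0&1&8&2&9&10\\
F_2&0&6&-1&11&4&10\\
F_1+F_2&0&7&7&13&13&20
\end{array}
\]
Since $0\le F_1\le10$, the common value $c$ of any equitable division satisfies $|c|\le10$.

The idea is that, for large $K$, the agents of types $L$ and $R$ can accept very few intervals. Whatever they leave is better for agent $1$ than for agent $2$. We first show that each type must use the block that it likes. Two intervals \emph{overlap} if their intersection has positive length.

\begin{lemma}\label{lem:overlap}
For all sufficiently large $K$, in every connected equitable division, some piece of type $L$ overlaps $[1,2]$ and some piece of type $R$ overlaps $[3,4]$.
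\end{lemma}

\begin{proof}
By reflection, it suffices to prove the second statement. Suppose it fails. Then the density of type $R$ is at most $-K$ on every piece of that type. Hence $c\le0$, and each such piece has length at most $10/K$. Consequently, every piece of type $L$ or $R$ has absolute value at most $20K$ under the valuation of type $L$.

Suppose first that agent $1$ has a nonempty piece $[p,q]$. The function $F_1$ increases on $[0,2]$ and is at least $2=F_1(8/7)$ on $[2,5]$. So $c\le0$ forces $p\ge8/7$, and by symmetry $q\le27/7$. One of the intervals $[0,p]$ and $[q,5]$ consists only of pieces of types $L$ and $R$. Therefore $F_L(p)$ or $F_L(q)$ is at most $20nK+10$, where $F_L$ is the cdf of type $L$. But $F_L\ge K^2/7-K$ throughout $[8/7,4]$. This is a contradiction for large $K$.

Thus agent $1$ has an empty piece. So $c=0$, and the pieces of type $R$ are empty too. Let $[p,q]$ be the piece of agent $2$. The rest of the cake consists of pieces of type $L$ with value $0$, so $F_L(p)=0$ and $F_L(q)=10$. This means that
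\[
p\in\Bigl\{0,\ 1+\frac KD\Bigr\},\qquad q\in\Bigl\{1+\frac{K+10}D,\ 5\Bigr\}.
\]
The four possible values of agent $2$ are $6-7(K+10)/D$, $10$, $-70/D$, and $4+7K/D$. None of them is zero, a contradiction.
\end{proof}

\begin{theorem}\label{thm:four}
For every $n\ge4$ and all sufficiently large $K$ (depending on $n$), the normalized additive instance above has no connected equitable division in any ordering of the agents.
\end{theorem}

\begin{proof}
Suppose that such divisions exist for a sequence of values $K\to\infty$. Passing to a subsequence, assume that the ordering is constant and that all cut points converge. Reflecting if necessary, assume that agent $1$ is to the left of agent $2$. Let their limit pieces be $[\ell,a]$ and $[b,r]$, where $\ell\le a\le b\le r$. Their valuations do not depend on $K$, so the limit values
\[
u_1=F_1(a)-F_1(\ell),\qquad u_2=F_2(r)-F_2(b)
\]
are equal. We will show that $u_1>u_2$.

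\emph{Limit pieces of the other agents.} Consider an agent of type $L$ whose limit piece is nonempty. For large $K$ her piece meets $[1,2]$, since otherwise her value would be below $-10$. By Lemma~\ref{lem:overlap}, it does not contain $[3,4]$, so it lies in $[0,4]$. If its intersection with $[1,2]$ has length $\lambda$, then $D\lambda-3K\le10$, so $\lambda\to0$. Hence the limit piece meets $[1,2]$ in exactly one point. Together with the reflected statement for type $R$, this shows that every nonempty limit piece of agents $3,\dots,n$ has one of the forms
\begin{equation}\label{eq:shapes}
[p,1],\qquad[2,q]\text{ with }q\le4,\qquad[p,3]\text{ with }p\ge1,\qquad[4,q].
\end{equation}

\emph{Limit pieces of agents $1$ and $2$.} The intervals $[0,\ell]$, $[a,b]$, and $[r,5]$ are tiled by pieces from~\eqref{eq:shapes}. The only such piece starting at $0$ is $[0,1]$, the only one starting at $1$ is $[1,3]$, and none starts at $3$. Using reflection for $r$, we get
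\[
\ell\in\{0,1,3\},\qquad r\in\{2,4,5\}.
\]
In particular, the table of cdfs gives $F_1(\ell)\le2$ and $u_1\ge0$.

Every piece in~\eqref{eq:shapes} starts in $\{2,4\}$ or ends in $\{1,3\}$. So if the first piece tiling $[a,b]$ does not start in $\{2,4\}$, then it ends in $\{1,3\}$, and by induction so do all the later ones. Hence
\[
a=b,\qquad\text{or}\qquad a\in\{2,4\},\qquad\text{or}\qquad b\in\{1,3\}.
\]
Finally, by Lemma~\ref{lem:overlap}, agent $2$'s piece contains neither $[1,2]$ nor $[3,4]$ for large $K$. In the limit, $r=4$ therefore implies $b\ge1$, and $r=5$ implies $b\ge3$.

\emph{Comparing the values.} In all three cases below, $F_2(b)\ge-1$.
\begin{itemize}
\item Suppose $a\in\{2,4\}$. If $a=2$, then $\ell\le1$ and $u_1\ge8-1=7$. If $a=4$, then $u_1\ge9-2=7$. On the other hand, $u_2\le4+1=5$ if $r\le4$. If $r=5$, then $b\ge3$ and $u_2\le10-4=6$.
\item Suppose $b\in\{1,3\}$. If $b=1$, then $r\in\{2,4\}$ and $u_2\le4-6<0$. If $b=3$, then $u_2\le10-11<0$. In both cases $u_2<0\le u_1$.
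\item Suppose $a=b\notin\{2,4\}$. If $r=2$, then $b<2$ and $F_2(b)>-1$, so $u_2<0\le u_1$. Otherwise, we use
\[
u_1-u_2=(F_1+F_2)(b)-F_1(\ell)-F_2(r)
\]
and the fact that $F_1+F_2$ is nondecreasing. For $r=4$, the right side is at least $7-2-4=1$. For $r=5$, it is at least $13-2-10=1$.
\end{itemize}
Thus $u_1>u_2$ in every case, which is the desired contradiction.
\end{proof}

For two agents with nonnegative totals, existence follows from the intermediate value theorem~\cite[Section~5]{BSV}. Combining this with Theorems~\ref{thm:three} and~\ref{thm:four} and Example~\ref{eg:unequal} answers the question of~\cite{BSV} for every $n$.

\begin{corollary}
Every additive $n$-agent instance with nonnegative totals has a connected equitable division in some ordering if and only if $n\le2$. Every normalized additive $n$-agent instance has one if and only if $n\le3$.
\end{corollary}

\section{Conclusion}

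We showed that, in a fixed ordering, equitability can fail only if some coalition settles at a negative value and some coalition settles at a positive value. Choosing the ordering always helps enough for three normalized additive agents, but not for four or more.

Two questions remain open for normalized additive instances. First, how many nonnegative agents are needed to guarantee existence? Theorem~\ref{thm:half} shows that $\lfloor n/2\rfloor$ suffice, and Theorem~\ref{thm:four} shows that at least one is needed for $n\ge4$. We do not know whether one is enough, even for $n=4$. Second, the instances of Theorem~\ref{thm:four} use four distinct valuations. Does a connected equitable division always exist when there are only three distinct valuations, shared among any number of agents?

\end{document}
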